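\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bx}{\bar x}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Second-order conditions for directional optimality of set-constrained problems without metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $f(x)$ subject to $g(x)\in K$, where $K$ is an arbitrary closed set. Ouyang, Ye and Zhang obtained explicit second-order conditions for optimality in a given direction under directional metric subregularity. We prove such conditions without a constraint qualification, by rescaling each component of $g$ according to its order of vanishing. The multiplier in our second-order inequality also satisfies an index bound. The conditions take normal form under a weighted error bound strictly weaker than metric subregularity, and unit weights give back the theorem of Ouyang, Ye and Zhang. For every semialgebraic $K$ and every Jacobian of $g$, however degenerate, the weighted error bound holds in all nonzero directions for almost every Hessian of $g$. For these Hessians we obtain a condition that is both necessary and sufficient for second-order growth.

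\medskip
\noindent{\bf Key words.} second-order optimality condition, directional optimality, abnormal problem, weighted tangent set, index condition, lower generalized support function
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{op}
\min f(x)\quad\text{s.t.}\quad g(x)\in K,
\end{equation}
with $f:\R^n\to\R$ and $g:\R^n\to\R^m$ of class $C^2$ and $K\subseteq\R^m$ closed. We write $C:=g^{-1}(K)$ and $L(x,\lambda):=f(x)+\ip{\lambda}{g(x)}$. We fix $\bx\in C$ and put $\bar y:=g(\bx)$.

For convex $K$, the classical second-order theory is presented in Bonnans and Shapiro \cite{BS}. Gfrerer, Ye and Zhou \cite{GYZ} treated nonconvex $K$ by applying a lower generalized support function $\hat\sigma$ to the second-order tangent set $T_K^2$. This set can be empty, so Ouyang, Ye and Zhang \cite{OYZ} supplemented it with Penot's asymptotic cone $T_K''$ \cite{Pen}. Their explicit necessary condition \cite[Theorem 4.7]{OYZ} assumes that $\bx$ is optimal in a direction $d\in T_C(\bx)$ with $\nabla f(\bx)d=0$, and that the metric subregularity constraint qualification (MSCQ) holds in direction $d$. It yields directional M-multipliers $\lambda',\lambda$ with
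\begin{equation}\label{old}
\hat\sigma_{T''_K(\bar y;\nabla g(\bx)d)}(\lambda')\le0,\qquad
\nabla^2_{xx}L(\bx,\lambda)(d,d)-\hat\sigma_{T^2_K(\bar y;\nabla g(\bx)d)}(\lambda)\ge0 .
\end{equation}

MSCQ remains a hypothesis in the later work on weak sharp minima \cite[Theorem 3.8]{MOYZ} and on generalized equations \cite[Proposition 2.14]{B26}. It cannot be removed by allowing a zero multiplier for $f$, because the Fritz John version of \eqref{old} is false (Example \ref{ex:sharp}). The sufficient conditions have a related limitation. Theorem 4.14 of \cite{OYZ} needs a solution of $\nabla_xL(\bx,\lambda)=0$. The condition of Benko et al.\ \cite[Theorem 3.3]{B23} implies that, for some $c>0$,
\begin{equation}\label{ess}
\max\{f(x)-f(\bx),\dist(g(x),K)\}\ge c\|x-\bx\|^2\quad\text{near }\bx .
\end{equation}
A minimizer with second-order growth may have neither property (Example \ref{ex:cusp}).

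There are two classical approaches to degenerate constraints, and we use ideas from both. The first replaces $\nabla g(\bx)$ by an operator built from higher derivatives in direction $d$. For equality constraints this is the theory of $2$-regularity and $p$-regularity \cite{Av,BT}. Arutyunov, Avakov and Izmailov \cite{AAI} developed second-order conditions based on $2$-regularity for convex $K$. Related stationarity conditions for nonconvex constraints are due to Gfrerer \cite{Gf} and Benko and Mehlitz \cite{BM}. The second approach restricts the Fritz John multipliers by bounding the index of a quadratic form \cite{Ar,AAK}. Arutyunov and Pereira \cite{AP} applied it to closed sets, with a curvature term and the ordinary Lagrangian.

We give each component $g_i$ a weight $p_i$ not exceeding the order to which $g_i-g_i(\bx)$ vanishes, and we rescale $K$ with the same weights. This produces sets $\T^2$, $\T''$ and $\N$, which replace $T_K^2$, $T_K''$ and the directional normal cone. For instance, if $g\in C^3$, a rotation of $\R^m$ gives $g=(g^1,g^2)$ with $\nabla g^1(\bx)$ surjective and $\nabla g^2(\bx)=0$, and we may use weights $1$ and $2$. Theorem \ref{main} then provides, for each $z\in\T^2$, a nonzero $(\alpha,\lambda)\in\R_+\times\N$ such that
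\begin{gather*}
\alpha\nabla f(\bx)+\nabla g^1(\bx)^T\lambda^1+\nabla^2\ip{\lambda^2}{g^2}(\bx)d=0,\\
\alpha\nabla^2f(\bx)(d,d)+\ip{\lambda^1}{\nabla^2g^1(\bx)(d,d)}+\tfrac13\ip{\lambda^2}{\nabla^3g^2(\bx)(d,d,d)}\ge\ip{\lambda}{z},
\end{gather*}
and $\nabla^2\ip{\lambda^2}{g^2}(\bx)$ has at most $m$ negative eigenvalues. The expressions on the left go back to Avakov \cite{Av}.

Our contributions are the following.
\begin{itemize}
\item We prove a second-order necessary condition for every closed $K$, with no constraint qualification (Theorem \ref{main}). One multiplier satisfies both the inequality and the index bound. This is stronger than imposing the two separately, even for two polynomial inequalities (Example \ref{ex:nlp}).
\item We extend \cite[Theorem 4.7, Corollaries 4.11 and 4.15]{OYZ}, which correspond to unit weights, to arbitrary weights. In the necessary conditions, MSCQ is replaced by a weighted MSCQ. For $g\in C^3$ the latter follows from pseudo-subregularity of order $2$, and from a H\"older error bound of any exponent above $2/3$.
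\item For semialgebraic $K$, any $\nabla g(\bx)$ and almost every $\nabla^2g(\bx)$, we characterize second-order growth (Theorem \ref{generic}). If $K$ is a finite union of polyhedra, the curvature term in this characterization is given by the support function of $\T^2$.
\end{itemize}

Section 2 introduces the weighted objects and their calculus. Section 3 proves a multiplier rule for sequences of problems. Section 4 applies it to \eqref{op}.

\section{Notations and Preliminary Results}
The closed ball with center $x$ and radius $r$ is $B_r(x)$, and $U$ always denotes such a ball with center $d$ and positive radius. We write $T_S$, $\hat N_S$, $N_S$ and $\sigma_S$ for the tangent cone, the Fr\'echet and limiting normal cones, and the support function of a set $S$; see \cite{RW}. For nonempty closed $S$, the lower generalized support function of \cite{GYZ} is
\[
\hat\sigma_{S,A}(\lambda):=\liminf_{\lambda'\to\lambda}\ \inf\{\ip{\lambda'}{z}\mid z\in A,\ \lambda'\in N_S(z)\}.
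\]
It decreases as $A$ grows, and $\hat\sigma_S:=\hat\sigma_{S,\R^m}$. By convention $\sigma_\emptyset=\hat\sigma_\emptyset=-\infty$.

A \emph{directional neighborhood} is a set $\{\bx+tu\mid 0\le t\le\delta,\ u\in B_\delta(d)\}$ with $\delta>0$. The point $\bx$ is \emph{optimal in direction $d$} if $f(x)\ge f(\bx)$ for all feasible $x$ in such a set. \emph{Second-order growth in direction $d$} means that $f(x)\ge f(\bx)+c\|x-\bx\|^2$ for these $x$, with some $c>0$. \emph{MSCQ in direction $d$} means that $\dist(x,C)\le\kappa\dist(g(x),K)$ on a directional neighborhood. These definitions are equivalent to those of \cite{OYZ}.

\subsection{Weighted Tangent and Normal Cones}
\begin{definition}[Weights]
Positive integers $p_1,\dots,p_m$ are \emph{admissible weights} if each $g_i$ is of class $C^{p_i+1}$ and $\nabla^jg_i(\bx)=0$ for $1\le j<p_i$.
\end{definition}

The \emph{unit weights} $p_i=1$ are always admissible. If $g\in C^3$, rotate $\R^m$ so that the range of $\nabla g(\bx)$ is $\R^r\times\{0\}$. Then the \emph{canonical weights}, $p_i=1$ for $i\le r$ and $p_i=2$ for $i>r$, are admissible.

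Fix admissible weights. Define polynomial maps $P,Q$ and a matrix $D$ by
\[
P_i(u):=\frac{\nabla^{p_i}g_i(\bx)(u,\dots,u)}{p_i!},\quad
Q_i(u):=\frac{2\nabla^{p_i+1}g_i(\bx)(u,\dots,u)}{(p_i+1)!},\quad D:=\nabla P(d).
\]
For $t>0$ put $\Delta_t:=\operatorname{diag}(t^{p_1},\dots,t^{p_m})$ and
\begin{align*}
F_t(u)&:=t^{-1}\big(f(\bx+tu)-f(\bx)\big),& K_t&:=\Delta_t^{-1}(K-\bar y),\\
G_t(u)&:=\Delta_t^{-1}\big(g(\bx+tu)-\bar y\big),& C_t&:=t^{-1}(C-\bx)=G_t^{-1}(K_t).
\end{align*}
Let $F_0(u):=\nabla f(\bx)u$. Taylor's formula gives, uniformly on bounded sets,
\begin{equation}\label{taylor}
F_t(u)=F_0(u)+\tfrac t2\nabla^2f(\bx)(u,u)+o(t),\qquad G_t(u)=P(u)+\tfrac t2Q(u)+o(t).
\end{equation}
Applied to the derivatives of $f$ and $g$, it also gives $(F_t,G_t)\to(F_0,P)$ in $C^2(U)$ as $t\downarrow0$.

\begin{definition}[Weighted Tangent and Normal Sets]\label{def:T}
Set
\[
\T:=\limsup_{t\downarrow0}K_t,\qquad \N:=\limsup_{t\downarrow0,\ v\to P(d)}\hat N_{K_t}(v).
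\]
For $\tau\in\{0,1\}$, let $W_\tau$ consist of all $z$ for which there are $t_k,r_k\downarrow0$ and $z_k\to z$ with
\[
t_k/r_k\to\tau,\qquad P(d)+\tfrac12r_kz_k\in K_{t_k}.
\]
We write $\T^2:=W_1$ and $\T'':=W_0$.
\end{definition}

These sets are closed. If $P(d)\in\T$, then $0\in\T''$: given $v_k\in K_{t_k}$ with $v_k\to P(d)$, take $r_k=(t_k+\|v_k-P(d)\|)^{1/2}$.

For unit weights, $D=\nabla g(\bx)$, $Q(d)=\nabla^2g(\bx)(d,d)$ and $\T=T_K(\bar y)$. In that case $\T^2$, $\T''$ and $\N$ are the sets $T_K^2(\bar y;Dd)$, $T_K''(\bar y;Dd)$ and $N_K(\bar y;Dd)$ used in \cite{OYZ}. The next lemma extends \cite[Lemma 2.4]{OYZ}.

\begin{lemma}\label{normals}
We have $N_\T(P(d))\subseteq\N$, and $N_{W_\tau}(z)\subseteq\N$ for all $z\in W_\tau$.
\end{lemma}
\begin{proof}
Let $S_k,S$ be closed sets with $\limsup S_k\subseteq S$ and $\dist(z,S_k)\to0$. Let $\lambda$ be a proximal normal to $S$ at $z$. For small $s>0$, $z$ is the only point of $S$ nearest to $z+s\lambda$. Hence the points $z_k'\in S_k$ nearest to $z+s\lambda$ converge to $z$. The vectors $(z+s\lambda-z_k')/s\in\hat N_{S_k}(z'_k)$ then converge to $\lambda$.

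Apply this to $S=\T$ with $S_k=K_{t_k}$, and to $S=W_\tau$ with $S_k=2(K_{t_k}-P(d))/r_k$, using sequences that generate the point in question. Limiting normals are limits of proximal normals, so a diagonal argument gives both inclusions.
\end{proof}

\begin{lemma}\label{poly}
Let $K$ be a finite union of convex polyhedra. Let $t_k\downarrow0$, $y_k\in K_{t_k}$ and $y_k\to P(d)$. Then, along a subsequence, $y_k=v_k+\frac12t_kz_k$ with $v_k\in\T$ and $z_k\to z\in\T^2$.
\end{lemma}
\begin{proof}
After passing to a subsequence we may replace $K$ by one of its pieces. Fix $R>\|P(d)\|$. The polytope $K_t\cap[-R,R]^m$ is defined by finitely many linear inequalities whose coefficients are polynomials in $t$. Each vertex solves a nonsingular square subsystem. By Cramer's rule, the vertices are therefore among the values of finitely many rational maps of $t$.

A rational function has constant sign for small $t>0$. So each of these maps lies in the polytope either for all small $t$ or for no small $t$. Thus, for small $t>0$,
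\[
K_t\cap[-R,R]^m=\operatorname{co}\{a_1(t),\dots,a_l(t)\},
\]
where the $a_i$ are rational and bounded, hence smooth at $0$.

Write $y_k=\sum_i\theta_{ik}a_i(t_k)$ as a convex combination, and assume $\theta_{ik}\to\theta_i$. Then $v_k:=\sum_i\theta_{ik}a_i(0)$ lies in $\T$, and $2(y_k-v_k)/t_k\to z:=2\sum_i\theta_ia_i'(0)$. Finally, $\sum_i\theta_ia_i(t)=P(d)+\frac t2z+o(t)$ belongs to $K_t$, so $z\in\T^2$.
\end{proof}

\subsection{Second-Order Tangents to the Feasible Set under Weighted MSCQ}
\begin{definition}[Weighted MSCQ]
\emph{Weighted MSCQ} holds in direction $d$ with constant $\kappa>0$ if there are a ball $U$ and a nonnegative function $\varepsilon(t)=o(t)$ such that
\begin{equation}\label{wms}
\dist(u,C_t)\le\kappa\dist(G_t(u),K_t)+\varepsilon(t)\quad\text{for all $u\in U$ and small $t>0$.}
\end{equation}
\end{definition}

\begin{proposition}\label{cq}
Each of the following implies weighted MSCQ in direction $d$.
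\begin{enumerate}[{\rm(a)}]
\item MSCQ holds in direction $d$.
\item The only $\lambda\in\N$ with $D^T\lambda=0$ is $\lambda=0$.
\item The weights are canonical, $d\ne0$, and one of the bounds
\[
\|x-\bx\|\dist(x,C)\le c\dist(g(x),K),\qquad \dist(x,C)\le c\dist(g(x),K)^\theta
\]
holds on a directional neighborhood, where $c>0$ and $2/3<\theta<1$.
\end{enumerate}
\end{proposition}

For $K=\{0\}$, condition (b) is $p$-regularity along $d$. The first bound in (c) is pseudo-subregularity of order $2$ in the sense of \cite{Gf}.

\begin{proof}
(a) For $t\le1$ we have $\dist(g(\bx+tu),K)\le t\dist(G_t(u),K_t)$, while $\dist(\bx+tu,C)=t\dist(u,C_t)$.

(b) Suppose weighted MSCQ fails. Then there are $t_k\downarrow0$ and $u_k\to d$ with $\dist(u_k,C_{t_k})>k^2e_k$, where $e_k:=\dist(G_{t_k}(u_k),K_{t_k})$. Since $0\in C_{t_k}$, we have $ke_k\to0$.

Let $u_k'$ minimize $\dist(G_{t_k}(u),K_{t_k})+\|u-u_k\|/k$. Then $\|u'_k-u_k\|\le ke_k$, so $u_k'\to d$ and $u'_k\notin C_{t_k}$. Let $v_k\in K_{t_k}$ be nearest to $G_{t_k}(u_k')$, and let $\lambda_k$ be the unit vector along $G_{t_k}(u_k')-v_k$. Then $v_k\to P(d)$ and $\lambda_k\in\hat N_{K_{t_k}}(v_k)$. The point $u_k'$ also minimizes $\|G_{t_k}(u)-v_k\|+\|u-u_k\|/k$, so $\|\nabla G_{t_k}(u_k')^T\lambda_k\|\le1/k$. A cluster point of $(\lambda_k)$ contradicts (b).

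(c) Split $G_t=(G_t^1,G_t^2)$ and $v=(v^1,v^2)$ according to the weights. Choose $\delta\in(0,\|d\|/4)$ so that the assumed bound holds on $\bx+tB_{2\delta}(d)$ for small $t$. The maps $G_t^1$ converge in $C^1$ on bounded sets to a surjective linear map. By Graves' theorem there is $M>0$ with the following property for small $t$. If $u\in B_\delta(d)$ and $\|G_t^1(u)-v^1\|\le\delta/M$, then $G_t^1(u')=v^1$ for some $u'$ with $\|u'-u\|\le M\|G_t^1(u)-v^1\|$.

Let $u\in B_\delta(d)$, and let $e:=\dist(G_t(u),K_t)$ be attained at $v$. If $e>\delta/M$, then $\dist(u,C_t)\le\|u\|\le M(\|d\|+\delta)e/\delta$. Otherwise take $u'$ as above. The maps $G_t^2$ are uniformly Lipschitz on $B_{2\delta}(d)$, so for a constant $M'$,
\[
\dist(g(\bx+tu'),K)\le t^2\|G_t^2(u')-v^2\|\le M't^2e .
\]
The first bound in (c) gives $\dist(u',C_t)\le2cM'e/\|d\|$. The second gives, by Young's inequality,
\[
\dist(u',C_t)\le c\,t^{2\theta-1}(M'e)^\theta\le cM'e+c\,t^{(2\theta-1)/(1-\theta)}.
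\]
The last term is $o(t)$ because $\theta>2/3$. Since $\|u-u'\|\le Me$, \eqref{wms} follows.
\end{proof}

Let $\Gamma_\tau$ be the set of limits of sequences $w_k$ with $d+\frac12r_kw_k\in C_{t_k}$, where $t_k,r_k\downarrow0$ and $t_k/r_k\to\tau$. Thus $\Gamma_1=T_C^2(\bx;d)$ and $\Gamma_0=T_C''(\bx;d)$. For such $t_k,r_k$ and any $w_k\to w$, \eqref{taylor} gives
\begin{equation}\label{exp}
\begin{aligned}
F_{t_k}(d+\tfrac12r_kw_k)&=\nabla f(\bx)d+\tfrac12r_k\big(\nabla f(\bx)w+\tau\nabla^2f(\bx)(d,d)\big)+o(r_k),\\
G_{t_k}(d+\tfrac12r_kw_k)&=P(d)+\tfrac12r_k\big(Dw+\tau Q(d)\big)+o(r_k).
\end{aligned}
\end{equation}
This leads to an extension of the chain rule \cite[Proposition 2.7]{OYZ}.

\begin{proposition}\label{chain}
We have $P(T_C(\bx))\subseteq\T$ and $D\Gamma_\tau+\tau Q(d)\subseteq W_\tau$. Under weighted MSCQ in direction $d$, $P(d)\in\T$ implies $d\in T_C(\bx)$, and
\begin{equation}\label{eb}
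\dist(w,\Gamma_\tau)\le\kappa\dist(Dw+\tau Q(d),W_\tau)\qquad\forall w\in\R^n.
\end{equation}
\end{proposition}
\begin{proof}
The inclusions follow from \eqref{taylor} and \eqref{exp}. If $\dist(P(d),K_{t_k})\to0$, then \eqref{wms} gives $\dist(d,C_{t_k})\to0$, so $d\in T_C(\bx)$.

Now take $z\in W_\tau$ with sequences as in Definition \ref{def:T}. By \eqref{wms} and \eqref{exp},
\[
\dist(d+\tfrac12r_kw,C_{t_k})\le\tfrac12r_k\kappa\|Dw+\tau Q(d)-z\|+o(r_k).
\]
Write a nearest point as $d+\frac12r_kw_k$. The sequence $(w_k)$ is bounded. Each of its cluster points lies in $\Gamma_\tau$, within distance $\kappa\|Dw+\tau Q(d)-z\|$ of $w$.
\end{proof}

\section{A Multiplier Rule for Sequences of Set-Constrained Problems}
Directional optimality says that $F_t\ge0$ on $C_t\cap U$ for small $t$. We extract multipliers from this family of inequalities before letting $t\downarrow0$. Penalization with an auxiliary scalar variable, used below, is a device from Arutyunov's index theory \cite{Ar,AP}. Here the maps and the sets vary with $k$, and the minimizers must be kept near $d$ without spoiling the second-order information.

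\begin{lemma}\label{key}
Let $H_k\to H$ in $C^2(U;\R^{m+1})$, and let $Z_k\subseteq\R^{m+1}$ be closed sets with $H_k(U)\cap Z_k=\emptyset$. Suppose that $u_k\to d$, $z_k\in Z_k$, $r_k\downarrow0$ and $\xi_k:=(H_k(u_k)-z_k)/r_k\to\xi$. Then there is a unit vector $\mu$ such that
\begin{enumerate}[{\rm(i)}]
\item along a subsequence, $\mu=\lim\mu_k$ with $\mu_k\in\hat N_{Z_k}(z_k')$ and $z_k'\to H(d)$;
\item $\nabla H(d)^T\mu=0$ and $\ip{\mu}{\xi}\ge0$;
\item $\nabla^2\ip{\mu}{H}(d)$ is positive semidefinite on a subspace $\Pi\subseteq\ker\nabla H(d)$ with $\dim\Pi\ge n-m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be the range of $\nabla H(d)$. If $\xi\in Y\ne\R^{m+1}$, choose $e\notin Y$. Otherwise put $e=0$. Let $\eta_k:=r_k^{1/4}$.

We first find, for large $k$, points $\hat u_k\to d$, $a_k\to0$ and $b_k=(\xi_k\pm e)/2$ such that
\begin{equation}\label{step}
H_k(\hat u_k)-a_k-r_kb_k\in Z_k,\qquad H_k(u)-a_k\notin Z_k\quad\forall u\in B_{\eta_k}(\hat u_k).
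\end{equation}
Put $c_k:=r_k(\xi_k+e)/2$. If $H_k(\hat u_k)-c_k\in Z_k$ for some $\hat u_k\in B_{\eta_k}(u_k)$, take $a_k=0$ and $b_k=(\xi_k+e)/2$. If not, take $\hat u_k=u_k$, $a_k=c_k$ and $b_k=(\xi_k-e)/2$. Along a subsequence, $b_k\to b=(\xi\pm e)/2$.

By compactness, $\delta_k:=\min\{\dist(H_k(u)-a_k,Z_k)\mid u\in B_{\eta_k}(\hat u_k)\}$ is positive. Choose $j_k>\max\{k,2/\delta_k^2\}$. Let $(u_k',s_k)$ minimize
\[
s+\frac{2\|u-\hat u_k\|^2}{\eta_k^2}+\frac{j_k}{2}\dist\big(H_k(u)-a_k-sr_kb_k,\,Z_k\big)^2
\]
over $B_{\eta_k}(\hat u_k)\times[0,2]$. By \eqref{step}, this function equals $1$ at $(\hat u_k,1)$. It exceeds $1$ on the boundary of the domain, so the minimizer is interior.

Let $z_k'\in Z_k$ be nearest to $y_k:=H_k(u'_k)-a_k-s_kr_kb_k$, and put $\nu_k:=j_k(y_k-z_k')\in\hat N_{Z_k}(z_k')$. Since $\|y_k-z_k'\|^2\le2/j_k$, we have $z_k'\to H(d)$. The pair $(u_k',s_k)$ remains a minimizer when $Z_k$ is replaced by $\{z_k'\}$, and the resulting function is $C^2$. Its first-order conditions are
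\[
r_k\ip{\nu_k}{b_k}=1,\qquad \nabla H_k(u_k')^T\nu_k=-4(u_k'-\hat u_k)/\eta_k^2 .
\]
Its second-order condition is
\[
\nabla^2\ip{\nu_k}{H_k}(u_k')(h,h)+\frac{4\|h\|^2}{\eta_k^2}+j_k\|\nabla H_k(u_k')h-sr_kb_k\|^2\ge0\quad\forall (h,s)\in\R^n\times\R.
\]
The first equation gives $b_k\ne0$ and $1/\|\nu_k\|=O(r_k)$. Put $\mu_k:=\nu_k/\|\nu_k\|$ and
\[
\Pi_k:=\{h\mid\nabla H_k(u_k')h\in\R b_k\},
\]
so that $\dim\Pi_k\ge n-m$. Then $\ip{\mu_k}{b_k}>0$ and $\nabla H_k(u_k')^T\mu_k=O(r_k^{3/4})$. Moreover, $\nabla^2\ip{\mu_k}{H_k}(u'_k)(h,h)\ge-O(r_k^{1/2})\|h\|^2$ on $\Pi_k$.

Along a subsequence, $\mu_k\to\mu$ and $\Pi_k\to\Pi$ in a Grassmannian. We obtain (i), the equation $\nabla H(d)^T\mu=0$, the inequality $\ip{\mu}{b}\ge0$, and semidefiniteness on $\Pi$. In particular $Y\neq\R^{m+1}$.

If $\xi\in Y$, then $\ip{\mu}{\xi}=0$. Otherwise $\xi=2b$, so $\ip{\mu}{\xi}\ge0$. In both cases $b\notin Y$ by the choice of $e$. Since $b_k\to b\ne0$, we get $\nabla H(d)\Pi\subseteq\R b\cap Y=\{0\}$.
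\end{proof}

\begin{definition}[Weighted Multipliers]
Let $\Lambda(d)$ be the set of nonzero $(\alpha,\lambda)\in\R_+\times\N$ that satisfy
\begin{equation}\label{stat}
\alpha\nabla f(\bx)+D^T\lambda=0
\end{equation}
and the index condition
\begin{equation}\label{index}
\nabla^2\ip{\lambda}{P}(d)\succeq0\ \text{ on some subspace }\Pi\subseteq\ker D\text{ with }\dim\Pi\ge n-m .
\end{equation}
Put $\Lambda_1(d):=\{\lambda\mid(1,\lambda)\in\Lambda(d)\}$ and
\[
q(\alpha,\lambda):=\alpha\nabla^2f(\bx)(d,d)+\ip{\lambda}{Q(d)}.
\]
\end{definition}

The set $\Lambda(d)\cup\{0\}$ is a closed cone, because $\N$ is a closed cone and Grassmannians are compact. For unit weights \eqref{index} holds automatically, $\Lambda_1(d)$ is the directional M-multiplier set of \cite{OYZ}, and $q(1,\lambda)=\nabla^2_{xx}L(\bx,\lambda)(d,d)$.

\begin{proposition}\label{rule}
Let $\nabla f(\bx)d=0$ and $(\varphi_k,\psi_k)\to(F_0,P)$ in $C^2(U)$. Let either $S_k=K_{t_k}$ with $t_k\downarrow0$, or $S_k=\T$ for all $k$. Assume that $\varphi_k\ge0$ on $U\cap\psi_k^{-1}(S_k)$ for large $k$. Let $u_k\to d$, $v_k\in S_k$, $r_k\downarrow0$ and $\beta\in\R$ satisfy
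\[
\limsup_{k\to\infty}\frac{2\varphi_k(u_k)}{r_k}\le\beta,\qquad \frac{2(\psi_k(u_k)-v_k)}{r_k}\to\zeta .
\]
Then $\alpha\beta+\ip{\lambda}{\zeta}\ge0$ for some $(\alpha,\lambda)\in\Lambda(d)$.

If in addition $\varphi_k+\rho\dist(\psi_k(\cdot),S_k)\ge0$ on $U$ for some $\rho>0$ and all large $k$, then the pair can be chosen with $\|\lambda\|\le\rho\alpha$.
\end{proposition}
\begin{proof}
Let $E:=\R_-\times\{0\}$ for the first assertion, and $E:=\{(a,v)\mid a+\rho\|v\|\le0\}$ for the second. The set $Z_k:=(\{-r_k^2\}\times S_k)+E$ is closed. By assumption it does not meet $H_k(U)$, where $H_k:=(\varphi_k,\psi_k)$. The points
\[
z_k:=\big(\min\{\varphi_k(u_k)-\tfrac12r_k\beta,\,-r_k^2\},\ v_k\big)\in Z_k
\]
satisfy $(H_k(u_k)-z_k)/r_k\to\frac12(\beta,\zeta)$. Lemma \ref{key} gives a unit vector $\mu=(\alpha,\lambda)$ satisfying \eqref{stat}, \eqref{index} and $\alpha\beta+\ip{\lambda}{\zeta}\ge0$. It is a limit of vectors $(\alpha_k,\lambda_k)\in\hat N_{Z_k}(z_k')$ with $z_k'\to(0,P(d))$.

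Write $z_k'=(-r_k^2,v_k')+e_k$ with $v_k'\in S_k$ and $e_k\in E$. The first coordinate of $e_k$ tends to $0$, so $e_k\to0$ and $v_k'\to P(d)$. Since $Z_k\supseteq(\{-r_k^2\}\times S_k)+e_k$, we have $\lambda_k\in\hat N_{S_k}(v_k')$. Hence $\lambda\in\N$, by definition or by Lemma \ref{normals}. Since $Z_k\supseteq z_k'+E$, the vector $\mu$ lies in the polar cone of $E$. This means $\alpha\ge0$ in the first case and $\|\lambda\|\le\rho\alpha$ in the second.
\end{proof}

\section{Optimality Conditions for Problem (\ref{op})}
We call $d$ \emph{critical} if $P(d)\in\T$ and $\nabla f(\bx)d=0$. By Proposition \ref{chain}, every $d\in T_C(\bx)$ with $\nabla f(\bx)d=0$ is critical.

\begin{theorem}[Necessary Condition without Constraint Qualification]\label{main}
Let $\bx$ be optimal in a critical direction $d$. For any admissible weights, $\Lambda(d)\ne\emptyset$ and the following hold.
\begin{enumerate}[{\rm(i)}]
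\item For each $z\in\T''$ there is $(\alpha,\lambda)\in\Lambda(d)$ with $\ip{\lambda}{z}\le0$.
\item For each $z\in\T^2$ there is $(\alpha,\lambda)\in\Lambda(d)$ with $q(\alpha,\lambda)-\ip{\lambda}{z}\ge0$.
\end{enumerate}
If weighted MSCQ holds in direction $d$ with constant $\kappa$, these multipliers can be chosen with $\alpha=1$ and $\|\lambda\|\le\kappa\|\nabla f(\bx)\|$.
\end{theorem}
\begin{proof}
Take $z\in W_\tau$ with sequences as in Definition \ref{def:T}. Apply Proposition \ref{rule} to
\[
\varphi_k=F_{t_k},\quad\psi_k=G_{t_k},\quad S_k=K_{t_k},\quad u_k=d,\quad v_k=P(d)+\tfrac12r_kz_k .
\]
By \eqref{exp} we can take $\beta=\tau\nabla^2f(\bx)(d,d)$ and $\zeta=\tau Q(d)-z$. Thus $\tau q(\alpha,\lambda)\ge\ip{\lambda}{z}$ for some $(\alpha,\lambda)\in\Lambda(d)$. This proves (i) and (ii). Since $0\in\T''$, it also shows that $\Lambda(d)\neq\emptyset$.

Now assume weighted MSCQ and fix $\ell>\|\nabla f(\bx)\|$. Choose $\delta>0$ so that, for small $t$, \eqref{wms} holds on $B_\delta(d)$, $F_t$ is $\ell$-Lipschitz there, and $F_t\ge0$ on $C_t\cap B_\delta(d)$. As $v_k\to P(d)$, \eqref{wms} gives $\dist(d,C_{t_k})\to0$. So for large $k$, each $u\in B_{\delta/3}(d)$ has a nearest point in $C_{t_k}$ that lies in $B_\delta(d)$. For these $u$,
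\[
F_{t_k}(u)\ge-\ell\dist(u,C_{t_k})\ge-\ell\kappa\dist(G_{t_k}(u),K_{t_k})-\ell\varepsilon(t_k).
\]
The second part of Proposition \ref{rule} now applies to $\varphi_k=F_{t_k}+\ell\varepsilon(t_k)$, with the same $\beta$ and $\zeta$. It gives $\|\lambda\|\le\ell\kappa\alpha$, and hence $\alpha>0$. Normalize $\alpha=1$, let $\ell\downarrow\|\nabla f(\bx)\|$, and use that $\Lambda_1(d)$ is closed.
\end{proof}

The next example shows why it matters that \eqref{index} and (ii) hold for the same multiplier. It also shows that Theorem \ref{main} can reject a point that passes the tests based on the exact sets $T_C^2$ and $T_C''$.

\begin{example}\label{ex:nlp}
In $\R^4$, minimize $f(x)=x_4$ subject to
\[
x_2^2+x_3^2-x_1x_4-2x_1^3\le0,\qquad -x_2^2-x_3^2-x_1x_4+x_1^3\le0 .
\]
Take $\bx=0$, $d=(1,0,0,0)$ and weights $(2,2)$. Then
\[
P(d)=0,\quad Dh=(-h_4,-h_4),\quad Q(d)=(-4,2),\quad \T^2=\T''=\R^2_-,\quad \N=\R_+^2 .
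\]
Propositions \ref{cq}(b) and \ref{chain} give $T_C''(\bx;d)=\{w_4\ge0\}$ and $T_C^2(\bx;d)=\{w_4\ge2\}$. So the primal conditions of \cite[Proposition 3.4]{OYZ}, from which the second-order necessary conditions of that paper are derived, hold here. MSCQ fails in direction $d$, since it would force $T_C''(\bx;d)=\R^4$.

Equation \eqref{stat} reads $\alpha=\lambda_1+\lambda_2$. A subspace of $\ker D$ of dimension at least $2$ meets the $(h_2,h_3)$-plane nontrivially, so \eqref{index} is equivalent to $\lambda_1\ge\lambda_2$. For $z=0$, the inequality in (ii) reads $\lambda_2\ge2\lambda_1$. Each requirement can be met alone, but no nonzero multiplier meets both. Hence $\bx$ is not optimal in direction $d$. Indeed, the curve $(t,\sqrt{3t^3/2},0,-t^2/2)$ is feasible.
\end{example}

We now turn to the lower generalized support function. For unit weights the next result contains \cite[Theorem 4.7]{OYZ}. Its proof follows the scheme of \cite{GYZ,OYZ}, with Proposition \ref{chain} in place of the unweighted chain rule. Put
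\[
\Theta:=D\,T_C''(\bx;d),\qquad \Omega:=D\,T_C^2(\bx;d)+Q(d).
\]

\begin{theorem}\label{hat}
Let $\bx$ be optimal in a critical direction $d$, and let weighted MSCQ hold in direction $d$. Let $\mathcal M:=\{\lambda\in\N\mid\nabla f(\bx)+D^T\lambda=0\}$.
\begin{enumerate}[{\rm(i)}]
\item Some $\lambda\in\mathcal M$ satisfies $\hat\sigma_{\T'',\Theta}(\lambda)\le0$.
\item If $\T^2\ne\emptyset$, some $\lambda\in\mathcal M$ satisfies $q(1,\lambda)-\hat\sigma_{\T^2,\Omega}(\lambda)\ge0$.
\end{enumerate}
The inequalities persist when $\Theta$ and $\Omega$ are replaced by larger sets.
\end{theorem}
\begin{proof}
Take $\tau=0$ for (i) and $\tau=1$ for (ii). Then $W_\tau\ne\emptyset$, so the closed set $\Gamma_\tau$ is nonempty by \eqref{eb}. Optimality and \eqref{exp} give
\begin{equation}\label{primal}
\nabla f(\bx)w+\tau\nabla^2f(\bx)(d,d)\ge0\qquad\forall w\in\Gamma_\tau .
\end{equation}
Let $w_j$ minimize $\phi_j(w):=\nabla f(\bx)w+\|w\|^2/j$ on $\Gamma_\tau$. By \eqref{primal} and comparison with a fixed point of $\Gamma_\tau$, the sequence $\|w_j\|^2/j$ is bounded. Hence $w_j/j\to0$.

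For large $j$, the function $\phi_j$ is Lipschitz near $w_j$ with constant $\ell:=\|\nabla f(\bx)\|+1$. By \eqref{eb}, $w_j$ is then an unconstrained local minimizer of $\phi_j(w)+\ell\kappa\dist(Dw+\tau Q(d),W_\tau)$. Put $z_j:=Dw_j+\tau Q(d)$. The subdifferential chain rule \cite[Theorem 10.6 and Example 8.53]{RW} gives $\lambda_j\in N_{W_\tau}(z_j)$ with
\[
\|\lambda_j\|\le\ell\kappa,\qquad \nabla f(\bx)+2w_j/j+D^T\lambda_j=0 .
\]
By Lemma \ref{normals}, a subsequence of $(\lambda_j)$ converges to some $\lambda\in\mathcal M$. By \eqref{primal},
\[
\ip{\lambda_j}{z_j}=-\nabla f(\bx)w_j-2\|w_j\|^2/j+\tau\ip{\lambda_j}{Q(d)}\le\tau q(1,\lambda_j).
\]
The point $z_j$ lies in $\Theta$ for $\tau=0$ and in $\Omega$ for $\tau=1$. Letting $j\to\infty$ proves both assertions.
\end{proof}

The ordinary support function can be used under the \emph{weighted nondegeneracy condition}
\begin{equation}\label{nd}
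D^T\lambda=0,\ \ \lambda\in\operatorname{span}\N\quad\Longrightarrow\quad\lambda=0 .
\end{equation}
Under \eqref{nd}, every element of $\Lambda(d)$ has $\alpha>0$, and $\Lambda_1(d)$ has at most one element. Theorem \ref{main} therefore gives the following extension of \cite[Corollary 4.11]{OYZ}.

\begin{corollary}\label{cor}
Let $\bx$ be optimal in a critical direction $d$ for which \eqref{nd} holds. Then $\Lambda_1(d)$ is a singleton $\{\lambda\}$, and
\[
\sigma_{\T''}(\lambda)\le0,\qquad q(1,\lambda)-\sigma_{\T^2}(\lambda)\ge0 .
\]
\end{corollary}

\begin{example}\label{ex:sharp}
Let $f(x)=x_2$, $g(x)=(x_1,x_2,0)$, $K=\{y\in\R^3\mid|y_3|\ge|y_2|^{3/2}\}$ and $d=(1,0)$. Then $C=\R\times\{0\}$, and $\bx=0$ is a minimizer. Both tangent sets in \eqref{old} equal $\R^3$, and $\hat\sigma_{\R^3}(\lambda)=+\infty$ for $\lambda\ne0$. Since $\nabla f(\bx)\neq0$, every nonzero Fritz John pair has $\lambda\ne0$. So neither inequality in \eqref{old} has a Fritz John version.

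The H\"older bound of Proposition \ref{cq}(c) holds here with $\theta=2/3$. Indeed, each $y\in K$ satisfies $|y_2-x_2|\ge|x_2|/2$ or $|y_3|\ge(|x_2|/2)^{3/2}$. For the canonical weights $(1,1,2)$ we have $q=0$ and $\T^2=\{z\mid\sqrt2|z_3|\ge|z_2|^{3/2}\}$. With $\alpha=1$ and $z=(0,-s,s^{3/2})$, the inequality in Theorem \ref{main}(ii) forces $\lambda_3\le-s^{-1/2}$. These multipliers are unbounded as $s\downarrow0$, so weighted MSCQ fails. Thus the threshold $2/3$ in Proposition \ref{cq}(c) is sharp.
\end{example}

For the sufficient conditions we use the growth modulus
\[
\gamma(d):=\liminf_{t\downarrow0,\ u\to d,\ u\in C_t}\frac{2F_t(u)}{t},
\]
with $\gamma(d)=+\infty$ if $d\notin T_C(\bx)$. For $d\neq0$, second-order growth in direction $d$ is equivalent to $\gamma(d)>0$. The next theorem contains \cite[Corollary 4.15]{OYZ} and uses the same dichotomy as the proof of \cite[Theorem 4.14]{OYZ}.

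\begin{theorem}[Sufficient Condition]\label{suff}
Let $d\ne0$ be critical. Assume the following.
\begin{enumerate}[{\rm(i)}]
\item For each $z\in\T''\cap D(\{d\}^\perp\setminus\{0\})$, some solution of \eqref{stat} with $\alpha\ge0$ satisfies $\ip{\lambda}{z}<0$.
\item For each $z\in\T^2$, some solution of \eqref{stat} with $\alpha\ge0$ satisfies $q(\alpha,\lambda)-\ip{\lambda}{z}>0$.
\end{enumerate}
Then second-order growth holds in direction $d$.
\end{theorem}
\begin{proof}
Otherwise there are $t_k\downarrow0$ and $u_k\in C_{t_k}$ with $u_k\to d$ and $\limsup F_{t_k}(u_k)/t_k\le0$. Replace $(t_k,u_k)$ by $(c_kt_k,u_k/c_k)$, where $c_k:=\ip{u_k}{d}/\|d\|^2\to1$. Then $u_k-d\perp d$. Along a subsequence, one of two cases occurs.

In the first case, $2(u_k-d)/t_k\to w$. Then $z:=Dw+Q(d)\in\T^2$. By \eqref{exp}, every solution of \eqref{stat} with $\alpha\ge0$ satisfies
\[
q(\alpha,\lambda)-\ip{\lambda}{z}=\alpha\big(\nabla f(\bx)w+\nabla^2f(\bx)(d,d)\big)\le0 .
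\]
This contradicts (ii).

In the second case, $r_k:=2\|u_k-d\|$ satisfies $t_k/r_k\to0$, and $2(u_k-d)/r_k$ converges to a unit vector $w\perp d$. By \eqref{exp}, $Dw\in\T''$ and $\nabla f(\bx)w\le0$. So $\ip{\lambda}{Dw}=-\alpha\nabla f(\bx)w\ge0$ for every such solution. This contradicts (i).
\end{proof}

As in \cite{OYZ}, the strict inequality in (i) is not necessary for growth. To obtain an equivalence we introduce the curvature term
\[
\omega(d):=\liminf_{t\downarrow0,\ u\to d,\ P(u)\in K_t}\frac{2\nabla f(\bx)u}{t}.
\]
It depends only on $K-\bar y$ and the leading forms $F_0$ and $P$. The estimate below resembles the marginal value bounds of Gauvin and Dubeau \cite{GD}, and the bounds for disjunctive systems under MSCQ in \cite[Theorem 5.1]{B23}.

\begin{theorem}[Growth Modulus]\label{exact}
Let $d$ be critical. Assume that $\Lambda(d)\ne\emptyset$ and that all its elements have $\alpha>0$. Then
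\begin{equation}\label{two}
\omega(d)+\min_{\lambda\in\Lambda_1(d)}q(1,\lambda)\ \le\ \gamma(d)\ \le\ \omega(d)+\max_{\lambda\in\Lambda_1(d)}q(1,\lambda).
\end{equation}
In particular, if $\Lambda_1(d)=\{\lambda\}$, then $\gamma(d)=q(1,\lambda)+\omega(d)$. In that case, suppose also that $K$ is a finite union of convex polyhedra and that $\nabla f(\bx)u\ge0$ for all $u$ near $d$ with $P(u)\in\T$. Then $\omega(d)=-\sigma_{\T^2}(\lambda)$.
\end{theorem}
\begin{proof}
The set $\Lambda_1(d)$ is nonempty and compact, because $\Lambda(d)\cup\{0\}$ is a closed cone with no nonzero element having $\alpha=0$.

Let $(\tilde f,\tilde g)$ be other data with the same weights and the same $\bar y$, $F_0$ and $P$. They have the same set $\Lambda(d)$, and we mark their other objects by a tilde. Take real numbers $a<\gamma(d)$ and $\tilde a>\tilde\gamma(d)$. There are $t_k\downarrow0$ and $u_k\to d$ with $v_k:=\tilde G_{t_k}(u_k)\in K_{t_k}$ and $\tilde F_{t_k}(u_k)\le\tilde at_k/2$.

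Since $a<\gamma(d)$, Proposition \ref{rule} applies to $\varphi_k=F_{t_k}-at_k/2$, $\psi_k=G_{t_k}$, $S_k=K_{t_k}$ and $r_k=t_k$. By \eqref{taylor} we can take
\[
\beta=\tilde a-a+\big(\nabla^2f(\bx)-\nabla^2\tilde f(\bx)\big)(d,d),\qquad\zeta=Q(d)-\tilde Q(d).
\]
Thus $a-\tilde a\le q(1,\lambda)-\tilde q(1,\lambda)$ for some $\lambda\in\Lambda_1(d)$. It follows that
\[
\gamma(d)\le\tilde\gamma(d)+\max_{\lambda\in\Lambda_1(d)}\big(q(1,\lambda)-\tilde q(1,\lambda)\big),
\]
an inequality that is trivial if no such $a$ or $\tilde a$ exists.

The data $\tilde f(x)=F_0(x-\bx)$ and $\tilde g(x)=\bar y+P(x-\bx)$ have $\tilde q=0$ and $\tilde\gamma(d)=\omega(d)$. This gives the upper bound in \eqref{two}. Exchanging the two sets of data gives the lower bound.

For the last assertion, first let $a<\omega(d)$ be real. Let $z\in\T^2$, so that $v_k=P(d)+\frac12t_kz_k\in K_{t_k}$ for some $t_k\downarrow0$ and $z_k\to z$. Apply Proposition \ref{rule} with $\varphi_k=F_0-at_k/2$, $\psi_k=P$, $S_k=K_{t_k}$, $u_k=d$ and $r_k=t_k$. It gives $-a-\ip{\lambda}{z}\ge0$. Hence $\omega(d)\le-\sigma_{\T^2}(\lambda)$.

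Now let $a>\omega(d)$ be real. Choose $t_k\downarrow0$ and $u_k\to d$ with $P(u_k)\in K_{t_k}$ and $F_0(u_k)\le at_k/2$. By Lemma \ref{poly} we may write $P(u_k)=v_k+\frac12t_kz_k$ with $v_k\in\T$ and $z_k\to z\in\T^2$. Apply Proposition \ref{rule} with $\varphi_k=F_0$, $\psi_k=P$, $S_k=\T$ and $r_k=t_k$. It gives $a+\ip{\lambda}{z}\ge0$. Hence $\omega(d)\ge-\sigma_{\T^2}(\lambda)$.
\end{proof}

\begin{example}\label{ex:cusp}
For $a\in\R$, minimize $f(x)=x_2$ on $\R^3$ subject to
\[
g(x)=(x_1,\ x_1x_2-x_2^2-x_3^2-ax_1^3)\in K:=\{y\mid y_1\ge0,\ |y_2|=y_1^3\}.
\]
Take $\bx=0$ and weights $(1,2)$. Then $K_t=\{v\mid v_1\ge0,\ |v_2|=tv_1^3\}$ and $\T=\R_+\times\{0\}$. Every nonzero $u$ with $P(u)\in\T$ has $u_2>0$, except the positive multiples of $d=(1,0,0)$.

For this $d$ we have $Dh=(h_1,h_2)$, so \eqref{nd} holds. Also $\Lambda_1(d)=\{(0,-1)\}$, and $q(1,\lambda)=2a$ for this multiplier. Near $d$, the condition $P(u)\in K_t$ reads $u_1u_2=u_2^2+u_3^2\pm tu_1^3$, which gives $\omega(d)=-2$. Thus $\gamma(d)=2a-2$, and second-order growth holds at $\bx$ exactly when $a>1$.

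Here $\nabla_xL(\bx,\lambda)=0$ has no solution, and \eqref{ess} fails along $x=td$. So neither \cite[Theorem 4.14]{OYZ} nor \cite[Theorem 3.3]{B23} applies. The dependence on $a$ also shows that third derivatives of $g$ cannot be avoided.
\end{example}

Our last result shows that \eqref{nd} is typical even when the Jacobian is held fixed.

\begin{theorem}[Generic Characterization]\label{generic}
Let $K$ be closed and semialgebraic, $\bar y\in K$ and $A\in\R^{m\times n}$. There is a Lebesgue null set $\mathcal E$ of symmetric bilinear maps $\R^n\times\R^n\to\R^m$ with the following property. Let $f\in C^2$ and $g\in C^3$ satisfy $g(\bx)=\bar y$, $\nabla g(\bx)=A$ and $\nabla^2g(\bx)\notin\mathcal E$, and use the canonical weights. Then \eqref{nd} holds for every $d\ne0$. Moreover, second-order growth holds at $\bx$ if and only if
\begin{enumerate}[{\rm(i)}]
\item $\nabla f(\bx)u\ge0$ whenever $P(u)\in\T$;
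\item for every critical $d\ne0$, the unique $\lambda\in\Lambda_1(d)$, which exists under {\rm(i)}, satisfies $q(1,\lambda)+\omega(d)>0$.
\end{enumerate}
If $K$ is a finite union of convex polyhedra, the inequality in {\rm(ii)} reads $q(1,\lambda)-\sigma_{\T^2}(\lambda)>0$.
\end{theorem}
\begin{proof}
The rotation and the canonical weights can be fixed using $A$ alone. The set
\[
X:=\operatorname{cl}\{(t,v)\mid t>0,\ v\in K_t\}
\]
is semialgebraic. Its slice at $t>0$ is $K_t$, and its slice at $t=0$ is $\T$. By the existence of Thom stratifications of semialgebraic functions \cite{Loi}, $X$ has a finite partition into $C^{n+1}$ manifolds with three properties:
\begin{itemize}
\item The set $\{0\}\times\T$ is a union of strata.
\item The coordinate $t$ has constant rank on each stratum.
\item If points of one stratum converge to a point $(0,v)$ of a stratum $\{0\}\times S$, then every limit of the tangent spaces to the level sets of $t$ through these points contains $\{0\}\times T_S(v)$.
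\end{itemize}

Suppose that $P(d)$ lies in such a set $S$, and let $\lambda\in\N$. Then $\lambda=\lim\lambda_k$ with $\lambda_k\in\hat N_{K_{t_k}}(v_k)$, $t_k\downarrow0$ and $v_k\to P(d)$. We may assume that all $(t_k,v_k)$ lie in one stratum. Its level set at $t_k$ is a manifold inside $\{t_k\}\times K_{t_k}$, so $(0,\lambda_k)$ is orthogonal to it at $(t_k,v_k)$. The third property gives $\lambda\perp T_S(P(d))$. Hence $\operatorname{span}\N\subseteq T_S(P(d))^\perp$, and \eqref{nd} holds whenever $P$ is transversal to $S$ at $d$. If $P(d)\notin\T$, then $\N$ is empty and \eqref{nd} is trivial.

With $B=\nabla^2g(\bx)$ we have $P(u)=(A^1u,\frac12B^2(u,u))$, where the superscripts denote the blocks of weight $1$ and $2$. The map $(u,B)\mapsto P(u)$ is a submersion on $\{u\ne0\}$. Indeed, variations of $B$ span the second block, and $A^1$ is surjective. By the parametric transversality theorem, for $B$ outside a null set $\mathcal E$, the map $P$ is transversal on $\R^n\setminus\{0\}$ to each of the finitely many sets $S$. This proves \eqref{nd} for all $d\neq0$.

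Propositions \ref{cq}(b) and \ref{chain} now give $T_C(\bx)=P^{-1}(\T)$. By compactness of the unit sphere, second-order growth at $\bx$ means that $\gamma(d)>0$ for all nonzero $d\in T_C(\bx)$. For such $d$, we have $\gamma(d)=+\infty$ if $\nabla f(\bx)d>0$ and $\gamma(d)=-\infty$ if $\nabla f(\bx)d<0$. So (i) is necessary, and under (i) only critical directions matter.

Assume (i) and let $d\ne0$ be critical. Proposition \ref{rule}, with $\varphi_k=F_0$, $\psi_k=P$, $S_k=\T$, $u_k=d$ and $v_k=P(d)$, gives $\Lambda(d)\ne\emptyset$. By \eqref{nd}, all its elements have $\alpha>0$ and $\Lambda_1(d)$ is a singleton. Theorem \ref{exact} completes the proof.
\end{proof}

\begin{remark}
MSCQ is not generic in this sense. Let $K=\{0\}$, let $A$ be nonsurjective, and let $\nabla^2g(\bx)\notin\mathcal E$. For $0\ne d\in T_C(\bx)$, Proposition \ref{chain} gives $T_C''(\bx;d)=\ker D$, which has dimension $n-m$. MSCQ would give the larger space $\ker A$. So MSCQ fails in every nonzero tangent direction, while \eqref{nd} holds in all of them.
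\end{remark}

\section{Conclusion}
Weighted tangent sets extend the directional second-order theory of \cite{OYZ} to constraints that are not metrically subregular. The necessary condition holds for every closed set with no constraint qualification, and it takes normal form under weighted MSCQ. For semialgebraic sets, any Jacobian and almost every Hessian, second-order growth is characterized exactly.

Three limitations remain. Weights above one require more derivatives of $g$. Weighted MSCQ can fail, as Example \ref{ex:sharp} shows. Finally, we have reduced $\omega(d)$ to a support function only for unions of polyhedra, and it would be useful to compute it for second-order cone and semidefinite complementarity sets.

\end{document}
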